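# Exact Worst-case Limits of Black-box Tuning for Safe Learning-based Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer for a discrete-time linear plant with an unknown nonlinearity can be tuned by passing its output error to a global optimizer. We determine what global search gains over local search, in the worst case over fixed data batches and convex, linearly parameterized classes of $\gamma$-Lipschitz $\mathcal C^1$ models. Every nondegenerate plant with a stabilizing gain has a threshold $\gamma_c$ and a factor $\rho(\gamma)$ with three properties. (i) Below $\gamma_c$, every stationary point has an output error within the factor $\rho(\gamma)$ of the best. Polynomially many reward evaluations approach this factor, and an optimizer that sees only rewards needs exponentially many to beat it. (ii) Above $\gamma_c$, any finite factor needs exponentially many evaluations, even with noise-free data and the true model in the class. (iii) The threshold lies strictly below the limit of safe operation. We also characterize when $\gamma_c>0$, and compute it within a factor $1.75$ for single-output plants. For a fully measured plant whose error channel is a unit delay, $\gamma_c=1/\sqrt2$ and $\rho(\gamma)=1/(1-2\gamma^2)$, while the observer is safe for all $\gamma<1$.

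## 1 Introduction

When part of a plant is unmodeled, a state observer can carry an adjustable model of that part and improve it from data. Two things must then be secured: the estimation error has to stay bounded while the model changes, and a good model has to be found in a reasonable number of trials. The first is a question of robust stability. This paper studies how much of the second follows from it.

In [1], Chakrabarty and Benosman separate the two tasks. A robust gain makes the estimation error locally input-to-state stable (ISS), and Bayesian optimization then tunes the coefficients of a basis expansion through a scalar output-error reward. They point out that other convergent optimizers can be substituted. Their regret analysis assumes that the reward lies in a reproducing kernel Hilbert space (RKHS), and does not use the fact that a safe observer produced it. We ask whether such a reward needs a global optimizer and, when it does, whether one can help.

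For linear models, output-error costs are known to be unimodal under positive-realness conditions [2, 3]. In [4], Hardt, Ma and Recht turn such a condition into polynomial guarantees for gradient descent with uncorrelated random inputs. The constant $1/\sqrt2$ already appears there, as a sufficient bound on the $\ell_1$ norm of the denominator coefficients. In [5], Simpson and Diehl prove asymptotic unimodality when only the Kalman gain of a known linear system is estimated.

For nonlinear models, the authors of [6] use output injection to smooth the cost. In [7], Ribeiro et al. bound the Lipschitz constants of the cost and its gradient, which does not exclude spurious minima. In [8], the cost is replaced by convex upper bounds.

The inequality behind our positive results is a symmetric form of the tangential cone condition from inverse problems [9]. In [10, Lemma 2.7], Kindermann derives approximate quasiconvexity of a least-squares cost from that condition. There it is a hypothesis. Here we find the range in which observers satisfy it, and prove a converse with the same constant.

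Our optimization tools are adapted from earlier work: ellipsoid methods driven by function values [11, 12], cuts from smoothed gradients [13], and lower bounds that hide an optimum by concentration [11, 14].

#### Contributions

We define $\gamma_c$ and $\rho(\gamma)$ from the linear error dynamics alone, and show that they are the exact worst-case limits of both local search and subexponential reward-only search (Theorems 1, 4 and 5). The upper bounds hold for every horizon and every batch, with no excitation, identifiability or RKHS assumption. The lower bound holds for each plant satisfying Assumption 1, with a basis and a parameter polytope constructed for that plant. It does not concern a prescribed basis, or methods that read the measurements directly.

We then estimate the two quantities by $\mathcal H_\infty$ norms (Theorem 2), show that there is always a range of $\gamma$ in which the observer is safe but hard to tune (Theorem 3), and determine when a change of gain can give a positive threshold (Theorem 6). We know of no earlier matching bounds of this kind for nonlinear observers or output-error models.

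#### Organization

Section 2 sets up the problem. Section 3 treats stationary points and the size of the threshold. Section 4 gives the algorithm and the matching lower bound. Section 5 concerns the gain, Section 6 works out two examples, and Section 7 concludes.

#### Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the induced norm of a matrix. A signal is a finite sequence $w=(w_0,\dots,w_{T-1})$, with Euclidean norm $\|w\|$ and inner product $\langle\cdot,\cdot\rangle$. A causal transfer matrix $M(z)=\sum_{k\ge0}M_kz^{-k}$ acts by $(Mw)_t=\sum_{k\le t}M_kw_{t-k}$ for $t<T$. It is stable if it belongs to $\mathcal H_\infty$, and then $\|Mw\|\le\|M\|_\infty\|w\|$. A sequence of matrices acts on signals pointwise. "Generic" means outside finitely many proper subspaces.

## 2 Problem Statement

### 2.1 Preliminaries

The plant and the observer are
$$x_{t+1}=Ax_t+Bu_t+E\phi(q_t),\qquad y_t=Cx_t,\qquad q_t=C_qx_t,\tag{1}$$
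$$\hat x_{t+1}=A\hat x_t+Bu_t+E\phi_p(\hat q_t)+L(C\hat x_t-y_t),\qquad \hat q_t=C_q\hat x_t,\tag{2}$$
where $x_t\in\mathbb R^{n_x}$ and $\phi_p=\sum_{i=1}^dp_i\psi_i$. The general model of [1] has $E=I$. In its example, the nonlinearity enters through a single column.

**Definition 1.** For $\gamma>0$, a *$\gamma$-class* consists of $\mathcal C^1$ maps $\psi_1,\dots,\psi_d$ and a compact convex set $\mathbb P\subset\mathbb R^d$ such that $\phi_p$ is globally $\gamma$-Lipschitz for every $p\in\mathbb P$.

A *batch* consists of a horizon $T$, an initial estimate $\hat x_0$, and arbitrary signals $u,y$. Given a batch and a weight $W\succ0$, set
$$R(p)=\big(W^{1/2}(C\hat x_t-y_t)\big)_{t<T},\qquad f(p)=\|R(p)\|^2,\qquad f_\star=\min_{\mathbb P}f .$$
The reward is $-f$. The regularizer used in [1] is treated in Remark 1. A batch is *exact* if it is generated by (1) with $x_0=\hat x_0$ and $\phi=\phi_{p_\star}$ for some $p_\star\in\mathbb P$, so that $f_\star=0$. A point $p\in\mathbb P$ is *stationary* if $\langle\nabla f(p),p'-p\rangle\ge0$ for all $p'\in\mathbb P$.

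With $A_L=A+LC$, define
$$G(z)=C_q(zI-A_L)^{-1}E,\qquad H(z)=W^{1/2}C(zI-A_L)^{-1}E .$$
The following is assumed throughout.

**Assumption 1.** The matrix $A_L$ is Schur, and none of $G$, $H$ and $C_q(zI-A)^{-1}B$ is identically zero.

Let $r\ge1$ be the least index with $H_r\ne0$.

### 2.2 Safety and learning thresholds

The *safety threshold* $\gamma_s$ is the supremum of those $\gamma$ for which
$$e_{t+1}=(A_L+E\Delta_tC_q)e_t,\qquad|\Delta_t|\le\gamma,\tag{3}$$
is exponentially stable, uniformly over the sequences $\Delta$. The small-gain theorem gives $\gamma_s\ge1/\|G\|_\infty$. The error $\hat x-x$ obeys (3) with the additive input $E(\phi_p-\phi)(q_t)$. Hence for $\gamma<\gamma_s$ it is ISS with respect to the model error, however $p$ is switched within $\mathbb P$.

**Definition 2.** Two signals $(w,v)$ of a common length form a *$\gamma$-pair* if
$$|w_t-v_t|\le\gamma\big(|(Gw)_t|+|(Gv)_t|\big)\quad\text{for all }t.\tag{4}$$
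The *learning threshold* is
$$\gamma_c=\sup\{\gamma\ge0:\ \langle Hw,Hv\rangle\ge0\text{ for all $\gamma$-pairs of all lengths}\}.$$
For $\gamma<\gamma_c$, let $\rho=\rho(\gamma)\ge1$ be the least number such that $\|Hw\|\|Hv\|\le\rho\langle Hw,Hv\rangle$ for all $\gamma$-pairs.

Neither quantity refers to a basis, a batch or an optimizer. For $\gamma<\gamma_c$ we also write
$$\theta=\gamma/\gamma_c,\qquad \alpha=(1-\theta)/(1+\theta).$$

## 3 The reward of a safe observer

### 3.1 Conditions for near-optimal stationary points

We first record three properties of pairs.

**Lemma 1.**

(a) $(w,v)$ is a $\gamma$-pair if and only if $(I-DG)w=(I-FG)v$ for some matrix sequences with $|D_t|,|F_t|\le\gamma$. In that case $w$ is a continuous function of $(v,D,F)$.

(b) If $|n_t|\le\gamma\max\{|(Gm)_t|,|(Gn)_t|\}$ for all $t$, then $(m+n,m-n)$ is a $\gamma$-pair.

(c) If $\gamma<\gamma_c$, then for every $\gamma$-pair the signals $a=Hw$ and $b=Hv$ satisfy $\|a-b\|\le\theta\|a+b\|$. Consequently
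$$\alpha\|a\|\le\|b\|\le\|a\|/\alpha,\qquad \rho\le\frac{1+\theta^2}{1-\theta^2}\le\frac1\alpha .$$

*Proof.* (a) The equation implies (4). Conversely, split $w_t-v_t$ into two parallel parts in the proportion $|(Gw)_t|:|(Gv)_t|$. These can be written as $D_t(Gw)_t$ and $-F_t(Gv)_t$, with matrices of rank at most one and norm at most $\gamma$. Since $G$ is strictly causal, $I-DG$ is invertible.

(b) Use $|\xi+\zeta|+|\xi-\zeta|\ge2\max\{|\xi|,|\zeta|\}$.

(c) Write $(w,v)=(m+n,m-n)$. The function $\lambda\mapsto|\xi+\lambda\zeta|+|\xi-\lambda\zeta|$ is even and convex, hence nondecreasing for $\lambda\ge0$. So $(m+\lambda n,m-\lambda n)$ is a $\lambda\gamma$-pair for every $\lambda\ge1$. When $\lambda\gamma<\gamma_c$, this gives $\|Hm\|^2\ge\lambda^2\|Hn\|^2$. Letting $\lambda\gamma$ increase to $\gamma_c$ proves the first claim.

That claim implies $\big|\|a\|-\|b\|\big|\le\theta(\|a\|+\|b\|)$. On squaring, it also implies $(1-\theta^2)(\|a\|^2+\|b\|^2)\le2(1+\theta^2)\langle a,b\rangle$. The remaining bounds follow. ∎

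The operator $(I-FG)^{-1}(I-DG)$ is a time-varying counterpart of the ratio of denominators used in [2, 3, 4].

**Theorem 1.** *Let $\gamma<\gamma_c$. For any $\gamma$-class and any batch, write $g=\|R\|$. If $p,p'\in\mathbb P$ and $g(p)>\rho\,g(p')$, then*
$$\langle\nabla f(p),p-p'\rangle\ge2\alpha^2\big(g(p)-\rho\,g(p')\big)^2.\tag{5}$$
*Hence every stationary point satisfies $f(p)\le\rho^2f_\star$. For an exact batch, every stationary point is globally optimal.*

*Proof.* Let $\hat q$ and $\hat q'$ be produced by (2) with any $p,p'\in\mathbb P$, and put $w_t=\phi_{p'}(\hat q'_t)-\phi_p(\hat q_t)$. The two runs share the data and the initial state, so
$$\hat q'-\hat q=Gw,\qquad a:=R(p')-R(p)=Hw .$$
Let $v_t$ be the total derivative of $p\mapsto\phi_p(\hat q_t)$ in the direction $p'-p$. The corresponding derivative of $\hat q$ is $Gv$, so
$$v_t=\phi_{p'}(\hat q_t)-\phi_p(\hat q_t)+\partial\phi_p(\hat q_t)(Gv)_t,\qquad b:=\partial R(p)(p'-p)=Hv ,$$
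where $\partial$ denotes the Jacobian. Subtracting,
$$w_t-v_t=\phi_{p'}(\hat q'_t)-\phi_{p'}(\hat q_t)-\partial\phi_p(\hat q_t)(Gv)_t .$$
Thus $(w,v)$ is a $\gamma$-pair, and Lemma 1(c) gives, for all $p,p'\in\mathbb P$,
$$\alpha\|R(p')-R(p)\|\le\|\partial R(p)(p'-p)\|\le\alpha^{-1}\|R(p')-R(p)\| .\tag{6}$$

Now suppose $g(p)>\rho g(p')$. The vector $a$ lies at distance $g(p')$ from $-R(p)$, so the angle between them is at most $\arcsin(g(p')/g(p))$. The angle between $a$ and $b$ is at most $\pi/2-\arcsin(1/\rho)$. The cosine of the angle between $-R(p)$ and $b$ is therefore at least
$$\sin\Big(\arcsin\frac1\rho-\arcsin\frac{g(p')}{g(p)}\Big)\ge\frac1\rho-\frac{g(p')}{g(p)} .$$
Also $\|b\|\ge\alpha\|a\|\ge\alpha(g(p)-\rho g(p'))$. Since $\langle\nabla f(p),p-p'\rangle=2\langle-R(p),b\rangle$ and $1/\rho\ge\alpha$, we obtain (5). The last two claims follow by taking $p'$ to be a global minimizer. ∎

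**Remark 1.** A quadratic regularizer appends a linear function of $p$ to $R$. This appends the same vector to $a$ and $b$, which preserves $\|a-b\|\le\theta\|a+b\|$. Theorems 1 and 4 therefore hold for the regularized reward, with $(1+\theta^2)/(1-\theta^2)$ in place of $\rho$.

### 3.2 Computing the threshold

Define
$$\kappa=\inf\{\|K\|_\infty:\ K\text{ causal and stable},\ KH=z^{-r}G\},$$
with $\kappa=\infty$ if there is no such $K$. This is the least gain of a filter that recovers the error in $q$ from the output error with delay $r$. It is positive because $G\not\equiv0$.

We use Leech's theorem [15]. Let $M_1,M_2$ be $\mathcal H_\infty$ matrix functions whose lower triangular Toeplitz operators satisfy $\mathcal T_{M_2}\mathcal T_{M_2}^*\preceq\mathcal T_{M_1}\mathcal T_{M_1}^*$. Then $M_2=M_1X$ for some $X\in\mathcal H_\infty$ with $\|X\|_\infty\le1$. Transposing and reversing time gives the form we need: if $\|M_2m\|\le\|M_1m\|$ for all signals $m$ of all lengths, then $M_2=KM_1$ with $\|K\|_\infty\le1$.

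**Theorem 2.** *The threshold $\gamma_c$ is positive if and only if $\kappa<\infty$. In that case, put $\mu=\gamma\kappa\|H\|_\infty$.*

*(a) We have*
$$\frac1{\sqrt2\,\kappa\|H\|_\infty}\le\gamma_c\le\frac1{\kappa|H_r|},\qquad\text{and}\qquad\rho(\gamma)\le\frac1{1-2\mu^2}\quad\text{if }\mu<\frac1{\sqrt2}.$$

*(b) If $H$ has full row rank as a rational matrix, in particular if there is one output, then*
$$\frac1{\sqrt2}\le\gamma_c\,\kappa\|H\|_\infty\le\frac{\pi^2}8 .$$

*(c) If $G=H=z^{-1}I$, then $\gamma_c=1/\sqrt2$ and $\rho(\gamma)=1/(1-2\gamma^2)$.*

*Proof.* Suppose $\kappa<\infty$. For a $\gamma$-pair with $a=Hw$ and $b=Hv$, causality of $z^rH$ gives
$$\|a-b\|\le\|H\|_\infty\|z^{-r}(w-v)\|\le\gamma\|H\|_\infty\big(\|z^{-r}Gw\|+\|z^{-r}Gv\|\big)\le\mu(\|a\|+\|b\|).$$
For $\mu\le1$, squaring yields $\langle a,b\rangle\ge(1-2\mu^2)\|a\|\|b\|$. This proves the lower bound on $\gamma_c$ and the bound on $\rho$.

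Conversely, let $0<\gamma<\gamma_c$ and let $m$ be any signal. Take a unit vector $\zeta$ with $|H_r\zeta|=|H_r|$, and set $n_t=\pm\gamma|(Gm)_t|\zeta$ with independent uniform signs. By Lemma 1(b), $\|Hn\|\le\|Hm\|$ for every choice of signs. Averaging removes the cross terms, so
$$\|Hm\|^2\ge\mathsf E\|Hn\|^2\ge\gamma^2|H_r|^2\|z^{-r}Gm\|^2 .$$
Leech's theorem gives $\kappa\le1/(\gamma|H_r|)$. This completes the equivalence and (a).

(b) Fix $0<\kappa'<\kappa$. Any admissible $K$ has norm above $\kappa'$ on a set of frequencies of positive measure, and $H(e^{i\omega})$ is onto at all but finitely many frequencies. Hence there are $\omega_1$ and a complex vector $\zeta_1$ with
$$|G(e^{i\omega_1})\zeta_1|>\kappa'|H(e^{i\omega_1})\zeta_1|>0 .$$
Choose $\omega_2$ with $h=|H(e^{i\omega_2})|$ close to $\|H\|_\infty$. By continuity, we may take $\omega_1,\omega_2,\pi$ rationally independent. Let $\zeta_2$ be a unit top right singular vector of $H(e^{i\omega_2})$, and put
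$$m_t=\operatorname{Re}(\zeta_1e^{i\omega_1t}),\qquad s_t=\operatorname{Re}(\zeta_2e^{i\omega_2t}),\qquad n_t=\gamma|(Gm)_t|\,s_t/|s_t|,$$
with $n_t=0$ when $s_t=0$.

For any complex vector $\zeta$, after a shift of $x$ there is $\lambda\in[0,1]$ such that
$$|\operatorname{Re}(\zeta e^{ix})|=|\zeta|\sqrt{\lambda\cos^2x+(1-\lambda)\sin^2x}\ge|\zeta|\big(\lambda|\cos x|+(1-\lambda)|\sin x|\big).$$
The mean over $x$ is thus at least $2|\zeta|/\pi$. By Weyl's equidistribution theorem,
$$\langle n,s\rangle\ge(4\gamma/\pi^2)\,|G(e^{i\omega_1})\zeta_1|\,T-o(T).$$
Transients decay geometrically away from the two ends of the horizon, so
$$\langle Hn,Hs\rangle=h^2\langle n,s\rangle+O(1),\quad\|Hs\|^2=\tfrac12h^2T+O(1),\quad\|Hm\|^2=\tfrac12|H(e^{i\omega_1})\zeta_1|^2T+O(1).$$
The Cauchy–Schwarz inequality now gives $\liminf_T\|Hn\|/\|Hm\|\ge8\gamma\kappa'h/\pi^2$. For $\gamma<\gamma_c$, this ratio is at most one by Lemma 1(b). Let $\kappa'\to\kappa$ and $h\to\|H\|_\infty$.

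(c) Here $\mu=\gamma$. Along a fixed unit vector, the signals $w=(1,\gamma,\gamma^2,\dots)$ and $v=(1,-\gamma,-\gamma^2,\dots)$ form a $\gamma$-pair. The cosine of the angle between $Hw$ and $Hv$ is $(1-S)/(1+S)$, where $S=\sum_{t=1}^{T-2}\gamma^{2t}$. For $\gamma<1$ it tends to $1-2\gamma^2$ as $T\to\infty$, which matches (a). ∎

### 3.3 Comparison with safety

**Theorem 3.** *For every plant and gain satisfying Assumption 1, $\gamma_c<\gamma_s$.*

*Proof.* By Theorem 2, we may assume that $\kappa$ and $\gamma_s$ are finite. Uniform exponential stability of (3) persists under a small increase of $\gamma$, so it fails at $\gamma=\gamma_s$. The reachable subspace $\mathbb X$ of $(A_L,E)$ is invariant under (3), and the quotient dynamics are those of $A_L$. Stability therefore fails on $\mathbb X$.

It follows that $V(e_0)=\sup_\Delta\sum_{t\ge0}|e_t|^2$ is unbounded on the unit ball of $\mathbb X$. Otherwise $|e|^2\le V(e)\le c|e|^2$ and $V(e_{t+1})\le V(e_t)-|e_t|^2$ would give exponential stability. Since $A_L$ is Schur, the partial sums of $|C_qe_t|^2$ are also unbounded. By homogeneity, this is true for initial states in any ball about the origin of $\mathbb X$.

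Choose a finitely supported $m$ with $(Gm)_t\ne0$ at $n_x$ consecutive times. A generic $m$ with long enough support will do. Let $n$ vanish before these times. During them, inputs with $|n_t|\le\gamma_s|(Gm)_t|$ can steer $e_{t+1}=A_Le_t+En_t$ from zero to any point of a fixed ball about the origin of $\mathbb X$. Afterwards, put $n_t=\Delta_t(Gn)_t$ with $|\Delta_t|\le\gamma_s$.

By Lemma 1(b), $(m+n,m-n)$ is a $\gamma_s$-pair. Over these choices and all horizons, $\|Hm\|$ is bounded, while $\|Hn\|\ge\|z^{-r}Gn\|/\kappa$ is not. So some $\gamma_s$-pair has $\langle Hw,Hv\rangle<0$. Keep $v$, and multiply the matrices $D,F$ of Lemma 1(a) by $\lambda<1$. For $\lambda$ near one the inner product stays negative, and hence $\gamma_c\le\lambda\gamma_s$. ∎

## 4 Learning via reward evaluations

### 4.1 Data and reward

A *reward-only optimizer* may know the matrices and the $\gamma$-class, but does not see the batch. It chooses points $p_1,p_2,\ldots\in\mathbb P$ adaptively, possibly at random. It receives $-f(p_j)$ plus noise that is centered and $\sigma$-sub-Gaussian given the past, where $\sigma\ge0$. The batch is the same in all evaluations, so the reward is a fixed function of $p$, as in the regret analysis of [1]. Bayesian optimization is an optimizer of this kind.

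### 4.2 Regret analysis

Algorithm 1, given in the Appendix, maintains an ellipsoid. Near its center it finds a point with a comparatively large loss, estimates a smoothed gradient there, and cuts. The next theorem shows that this approaches the factor $\rho$ of Theorem 1.

**Theorem 4.** *Let $\gamma<\gamma_c$, and take any $\gamma$-class and any batch. Suppose $\alpha$, $\sigma$ and a bound $\bar f\ge\max_{\mathbb P}f$ are known. Let $\varepsilon,\delta\in(0,1)$ and $0<\eta\le\bar f$. There is a universal polynomial $\Pi$ in $d$, $1/\alpha$, $1/\varepsilon$, $\ln(2\bar f/\eta)$ and $\ln(2/\delta)$ such that Algorithm 1 makes at most $\Pi\cdot(1+\sigma^2/\eta^2)$ evaluations and, with probability at least $1-\delta$, returns $p_\infty$ with*
$$f(p_\infty)\le(1+\varepsilon)^4\rho^2f_\star+\eta .$$
*If $\eta=\min\{\bar f,\ \bar f/N+\sigma/\sqrt N\}$ and $p_\infty$ is used after termination, then with the same probability*
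$$\sum_{j=1}^N\big(f(p_j)-(1+\varepsilon)^4\rho^2f_\star\big)\le(\Pi+1)(\bar f+\sigma\sqrt N).\tag{7}$$

*Proof.* Work in the affine hull of $\mathbb P$, adding dummy coefficients if needed, so that $\mathbb P$ has interior and $d\ge2$. The constants of the algorithm are
$$\nu=\frac1{8d},\quad\Lambda=\frac{96d}{\alpha^3},\quad\tau=\frac{\alpha^2\varepsilon^2}{32d\Lambda^2},\quad\lambda=\frac{\alpha^3}8\sqrt{\frac{\varepsilon\eta}{\bar f}},\quad N_c=\Big\lfloor8d(d+1)\ln\frac d\lambda\Big\rfloor+1.\tag{8}$$
We use two standard facts [16]. The smallest ellipsoid containing $\mathbb P$ has volume at most $d^d\operatorname{vol}\mathbb P$. The shallow cut in step 4 keeps the indicated part of the ellipsoid, and its semi-axes show that it multiplies the volume by at most $e^{-1/(8(d+1))}$.

Inequalities (5) and (6) are affine invariant, so in each round we take the ellipsoid to be the unit ball. Assume for now that all estimates have the requested accuracy.

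*Local bounds.* When step 2 is reached, $\{|p|_1\le4\nu\}\subset\mathbb P$. At every level $\ell$ that is visited, $\ell>\eta/4$ and $f\le9\ell/4$ on $\{0,\pm\nu\mathbf e_i\}$. The second bound holds because either $\ell=\bar f$, or all estimates at level $2\ell$ were below $2\ell$.

By (6), $\|\partial R(0)\nu\mathbf e_i\|\le3\sqrt\ell/\alpha$. By linearity and (6) again, $\|R(p)-R(0)\|\le12\sqrt\ell/\alpha^2$ whenever $|p|_1\le4\nu$. Applying (6) to $p$ and $p+2\nu\mathbf e_i$ then gives
$$g(p)\le\Lambda\sqrt\ell,\qquad\|\partial_iR(p)\|\le\Lambda\sqrt\ell,\qquad|\partial_if(p)|\le2\Lambda^2\ell\qquad(|p|_1\le2\nu).\tag{9}$$
If the algorithm stops in step 2, then $f(0)\le9\ell/8\le\eta$, as required. Otherwise the recorded point $\bar p$ has $f(\bar p)\ge7\ell/8$, and its estimate has relative error at most $\varepsilon/7$.

*Good points survive.* Let $p'\in\mathbb P$ lie in the ellipsoid and satisfy $g(\bar p)>(1+\varepsilon)\rho g(p')$. Then $g(\bar p)-\rho g(p')>\varepsilon\sqrt\ell/3$. On the cube $\bar p+[-\tau,\tau]^d$, the bounds (9) apply, and $g$ differs from $g(\bar p)$ by at most $d\tau\Lambda\sqrt\ell\le\varepsilon\sqrt\ell/12$. By (5) and (9), every $p$ in this cube satisfies
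$$\langle\nabla f(p),\bar p-p'\rangle\ge\frac{\alpha^2\varepsilon^2\ell}8-2d\tau\Lambda^2\ell=\frac{\alpha^2\varepsilon^2\ell}{16}.$$
The estimate $\hat h$ is within $\alpha^2\varepsilon^2\ell/64$ of the mean gradient on the cube, and $|\bar p-p'|\le2$. Thus $\langle\hat h,\bar p-p'\rangle>0$, so $\langle h,p'\rangle<\nu$ and $p'$ survives the cut. Cuts that come from step 1 remove no point of $\mathbb P$.

*The output.* Let $p^\circ$ minimize $f$, and put $\mathbb P'=p^\circ+\lambda(\mathbb P-p^\circ)$. Two applications of (6) give $g\le\sqrt{f_\star}+2\lambda\sqrt{\bar f}/\alpha^2$ on $\mathbb P'$. After $N_c$ cuts the ellipsoid has smaller volume than $\mathbb P'$, so some $p'\in\mathbb P'$ has been removed. In that round $g(\bar p)\le(1+\varepsilon)\rho g(p')$. Selecting the smallest recorded estimate loses at most a factor $1+\varepsilon$ in $f$. Using $\rho\alpha\le1$, we conclude that
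$$f(p_\infty)\le(1+\varepsilon)^3\rho^2\Big((1+\varepsilon)f_\star+\frac{8\lambda^2\bar f}{\varepsilon\alpha^4}\Big)\le(1+\varepsilon)^4\rho^2f_\star+\eta .$$

*Cost.* The difference quotient in step 3 is unbiased for the mean of $\partial_if$ on the cube. By (9), its noiseless part is at most $2\Lambda^2\ell$ in absolute value, and its noise is $(\sigma/\tau)$-sub-Gaussian. There are $O(dN_c\ln(2\bar f/\eta))$ scalar estimates in all. By the Azuma–Hoeffding inequality and a union bound, a polynomial multiple of $1+\sigma^2/\ell^2$ evaluations per estimate makes them all accurate with probability at least $1-\delta$. Since $\ell>\eta/4$, this gives the evaluation count.

By (9), each evaluation at level $\ell$ has $f\le\Lambda^2\ell$. The losses during the search therefore sum to at most $\Pi\cdot(\bar f+\sigma^2/\eta)$. Later evaluations add at most $N\eta$ to the left side of (7), which proves (7) when $\eta<\bar f$. When $\eta=\bar f$, it follows from $N\bar f\le\bar f+\sigma\sqrt N$. ∎

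**Remark 2.** For an exact batch, the left side of (7) is the usual cumulative regret. Moreover $\sum_{t<T-r}|\hat q_t-q_t|^2\le\kappa^2f(p)$, so (7) also controls the error in estimating $q$. Membership in a Matérn 5/2 RKHS ball alone cannot guarantee regret below order $N^{(d+5/2)/(d+5)}$ under Gaussian noise [17]. We have not tried to optimize $\Pi$.

### 4.3 A matching lower bound

We treat two cases together:

- Case I: $\gamma<\gamma_c$ and $1\le\rho'<\rho(\gamma)$.
- Case II: $\gamma>\gamma_c$.

The main step turns a nearly extremal pair into a segment of models whose loss is exactly constant near one end and much smaller at the other.

**Lemma 2.** *In either case there are a horizon $T$, a number $s_0\in(0,1)$, a signal $c$, and smooth, compactly supported, $\gamma$-Lipschitz maps $\chi^0_t,\chi^1_t$ with $\chi_t^1(0)=0$, such that the following holds. Define $\omega(s)$ recursively by*
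$$\omega_t=(1-s)\chi_t^0\big((G\omega)_t\big)+s\chi_t^1\big((G\omega)_t\big),\tag{10}$$
*and put $\Phi(s)=\|c+H\omega(s)\|^2$. Then $\Phi$ is constant on $[0,s_0]$, and $\Phi(1)=\|c\|^2$. In Case I, $\Phi(0)>\rho'^2\Phi(1)$. In Case II, $c=0$ and $\Phi>0$ on $[0,1)$.*

*Proof.* *Choice of a pair.* Take a $\gamma$-pair such that $a=Hw$ and $b=Hv$ satisfy $\|a\|\|b\|>\rho'\langle a,b\rangle$ in Case I, or $\langle a,b\rangle<0$ in Case II. Its length $T$ exceeds $r$. Let $D,F$ be as in Lemma 1(a), and let $r_G\ge1$ be the least index with $G_{r_G}\ne0$.

Perturb $v$ generically and recompute $w$. We keep the strict inequality and obtain
$$H_rv_0\ne0,\qquad(Gv)_t\ne0\quad(r_G\le t<T).$$
For any $D,F$ we have $w_t=v_t$ when $t<r_G$, so $a$ and $b$ are nonzero.

Now multiply $D,F$ by some $\lambda\in(0,1)$, keeping $v$. In Case I, take $\lambda$ near one. In Case II, choose $\lambda$ so that $\langle a,b\rangle=0$, which is possible because $a=b$ at $\lambda=0$. After this change, $|D_t|,|F_t|<\gamma$. The angle $\vartheta$ between $a$ and $b$ satisfies $0<\cos\vartheta<1/\rho'$ in Case I, and equals $\pi/2$ in Case II.

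*A curve of constant loss.* Let $R_0\in\operatorname{span}\{a,b\}$ satisfy $\langle R_0,b\rangle=0$ and $\langle R_0,a\rangle=\|a\|^2$, and put $c=R_0-a$. Then
$$\|R_0\|=\|a\|/\sin\vartheta,\qquad\|c\|=\|R_0\|\cos\vartheta .$$
At $(s,\beta)=(0,0)$, the function $\|R_0-sb+\beta(a-b)\|^2$ has $s$-derivative $0$ and $\beta$-derivative $2\|a\|^2$. The implicit function theorem gives a smooth $\beta(s)=O(s^2)$ such that
$$w(s)=w-sv+\beta(s)(w-v)$$
satisfies $\|c+Hw(s)\|=\|R_0\|$ for all small $s$.

*Fitting the maps.* Put $\xi(s)=Gw(s)$ and, for the moment, $\chi^1_t(\xi)=D_t\xi$. The curve $w(s)$ solves (10) if
$$\chi_t^0(\xi_t(s))=k_t(s):=\frac{w_t(s)-sD_t\xi_t(s)}{1-s}.\tag{11}$$
For $t<r_G$ we have $\xi_t(s)=0$ and $w_t(s)=(1-s)w_t$, so the constant map $\chi^0_t=w_t$ works.

For $t\ge r_G$ we have $\dot\xi_t(0)=-(Gv)_t\ne0$ and $k_t(0)=w_t$. By Lemma 1(a),
$$\dot k_t(0)=w_t-v_t-D_t(Gw)_t=-F_t(Gv)_t=F_t\dot\xi_t(0).$$
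Thus $k_t(s)-w_t-F_t(\xi_t(s)-\xi_t(0))=O(s^2)$. The scalar $x=\dot\xi_t(0)^\top(\xi_t(s)-\xi_t(0))$ is a smooth local coordinate in place of $s$. The remainder therefore equals $h_t(x)$ for a smooth $h_t$ with $h_t(0)=\dot h_t(0)=0$.

Cutting $h_t$ off smoothly outside a small interval makes $\sup|\dot h_t|$ as small as we wish, and leaves $h_t$ unchanged near zero. Then
$$\chi^0_t(\xi)=w_t+F_t(\xi-\xi_t(0))+h_t\big(\dot\xi_t(0)^\top(\xi-\xi_t(0))\big)$$
has Lipschitz constant below $\gamma$, and (11) holds for all $t$ on a common interval $[0,s_0]$.

*Compact support.* Let $\gamma'<\gamma$ bound all these Lipschitz constants, and let $M_0>|\xi_t(s)|$ for all $t$ and $s\in[0,s_0]$. For any $\epsilon>0$ there is a smooth, compactly supported $\varphi:[0,\infty)\to[0,1]$ that equals one on $[0,M_0]$ and satisfies $|\dot\varphi(x)|\le\epsilon/x$. Multiply each map $\chi$ by $\varphi(|\xi|)$. Its Lipschitz constant is then at most $\gamma'+\epsilon(\gamma'+|\chi(0)|/M_0)$, which is below $\gamma$ for small $\epsilon$.

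Recursion (10) has a unique solution, so $\omega(s)=w(s)$ on $[0,s_0]$ and $\omega(1)=0$. This gives the stated values of $\Phi$. Finally, $(H\omega(s))_r=(1-s)H_rv_0$ for all $s$, so $\Phi>0$ on $[0,1)$ in Case II. ∎

**Theorem 5.** *In either case there are constants $c_0,f_0>0$ and integers $n_0,T$ with the following property. For every positive multiple $d$ of $n_0$, there are a $\gamma$-class with $d$ smooth basis functions and a polytope $\mathbb P$, and finitely many batches of length $T$, such that:*

*(a) For each batch, $f$ has a local minimum with value $f_0$ in the relative interior of $\mathbb P$, and $\max_{\mathbb P}f$ does not depend on $d$.*

*(b) In Case I, $f_0>\rho'^2f_\star$. In Case II, each batch is exact and $p_\star$ is the unique global minimizer.*

*(c) For every reward-only optimizer making $N$ noiseless evaluations, there is a batch on which, with probability at least $1-(N+1)e^{-c_0d}$, all evaluated points and the returned point have $f=f_0$.*

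*Proof.* Take the objects of Lemma 2. Put $f_0=\Phi(0)$, $n_0=\lceil2/s_0\rceil$ and $k=d/n_0$. Let $\mathbb P$ be the set of nonnegative $n_0\times k$ matrices $p=(p_{ij})$ whose columns sum to one. For $\mathbf i=(i_1,\dots,i_k)\in\{1,\dots,n_0\}^k$, set
$$s_{\mathbf i}(p)=\frac1k\sum_{j=1}^kp_{i_jj}\in[0,1].$$
We construct one class, and one batch for each $\mathbf i$, with $f=\Phi\circ s_{\mathbf i}$.

*The batches.* Choose $M$ so that the ball of radius $M$ about the origin contains the supports of all $\chi_t^0,\chi^1_t$, and all points $(G\omega(s))_t$ with $s\in[0,1]$. Given $(\bar x_0,u)$, define a batch by
$$\bar x_{t+1}=A\bar x_t+Bu_t+LW^{-1/2}c_t,\qquad y_t=C\bar x_t-W^{-1/2}c_t,\qquad\hat x_0=\bar x_0 .$$
We claim that one $(\bar x_0,u)$ can be chosen for each $\mathbf i$ so that all the points $\bar q^{\,\mathbf i}_t=C_q\bar x_t$ are more than $2M$ apart.

First suppose $c=0$. The linear maps $(\bar x_0,u)\mapsto\bar q_t$ and $(\bar x_0,u)\mapsto\bar q_t-\bar q_{t'}$, for $t'<t$, are nonzero. Indeed, if one of them vanished, then so would all its time shifts. But $C_q(zI-A)^{-1}B\not\equiv0$, so for large $t$ some input changes $\bar q_t$ without changing any earlier value. A generic choice therefore makes all the points distinct, and a large common scaling separates them. A nonzero $c$ adds offsets that do not depend on the scaling. This proves the claim.

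*The class.* Let $[i=i_j]$ equal one if $i=i_j$ and zero otherwise, and define
$$\psi_{ij}(q)=\frac1k\sum_{\mathbf i}\sum_{t<T}\chi_t^{[i=i_j]}\big(q-\bar q_t^{\,\mathbf i}\big).$$
On the ball of radius $M$ about $\bar q_t^{\,\mathbf i}$, the map $\phi_p$ is a translate of $(1-s)\chi^0_t+s\chi_t^1$ with $s=s_{\mathbf i}(p)$. It vanishes outside these disjoint balls, so it is $\gamma$-Lipschitz.

For batch $\mathbf i$, the difference $e=\hat x-\bar x$ satisfies $e_0=0$ and $e_{t+1}=A_Le_t+E\phi_p(\hat q_t)$. By induction on $t$, $\phi_p(\hat q_t)=\omega_t(s)$. Hence $R(p)=c+H\omega(s)$ and $f=\Phi\circ s_{\mathbf i}$.

The barycenter of $\mathbb P$ has $s_{\mathbf i}=1/n_0<s_0$, and $s_{\mathbf i}$ maps $\mathbb P$ onto $[0,1]$. This gives (a). There is exactly one point $p_\star$ with $s_{\mathbf i}(p_\star)=1$, and $f_\star\le f(p_\star)=\Phi(1)$. In Case II we have $c=0$ and $\phi_{p_\star}(\bar q_t^{\,\mathbf i})=0$, so $\bar x$ is a trajectory of (1) with $\phi=\phi_{p_\star}$. This gives (b).

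*Hiding the optimum.* Draw $\mathbf i$ uniformly. For fixed $p$, the value $s_{\mathbf i}(p)$ is an average of $k$ independent $[0,1]$-valued variables with mean $1/n_0$. By Hoeffding's inequality,
$$\Pr\big(s_{\mathbf i}(p)\ge s_0\big)\le e^{-2k/n_0^2}=e^{-c_0d},\qquad c_0=2/n_0^3 .$$
Fix the optimizer's random seed, and answer $-f_0$ to every query. This determines $N+1$ points that do not depend on $\mathbf i$. With probability at least $1-(N+1)e^{-c_0d}$, they all have $s_{\mathbf i}<s_0$, and then the true run coincides with this one. Averaging over the seed and selecting the best $\mathbf i$ proves (c). ∎

**Remark 3.** Theorems 1, 4 and 5 show that, for $\gamma<\gamma_c$, the number $\rho(\gamma)$ is both the worst error ratio of a local optimum and the limit of what subexponential reward-only search can guarantee. For $\gamma>\gamma_c$, the regret can remain linear for exponentially many iterations. By Theorem 3, this happens within the safe range of every plant and gain satisfying Assumption 1.

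## 5 Observer gain redesign

We now ask what the choice of $L$ can do for the learning threshold.

**Theorem 6.**

*(a) Whether $\gamma_c>0$ does not depend on the stabilizing gain $L$.*

*(b) If $E=I$, then $\gamma_c>0$ if and only if $\ker C\subset\ker C_q$.*

*(c) Suppose $C$ is a row, $E$ is a column, $(A,C)$ is observable, and all roots of $\mathfrak n(z)=C\operatorname{adj}(zI-A)E$ lie in the open unit disc. Choose $L$ so that $\det(zI-A_L)$ is proportional to $z^r\mathfrak n(z)$. Then*
$$\gamma_c\ge\frac1{\sqrt2\,\|G\|_\infty},\qquad\text{and}\qquad\rho(\gamma)\le\frac1{1-2\gamma^2\|G\|_\infty^2}\quad\text{if }\gamma\|G\|_\infty<\frac1{\sqrt2}.$$

*Proof.* (a) Let $G',H'$ belong to another stabilizing gain $L'$. The resolvent identity gives
$$G'=G+C_q(zI-A_{L'})^{-1}(L'-L)W^{-1/2}H,$$
$$H=\big(I+W^{1/2}C(zI-A_L)^{-1}(L-L')W^{-1/2}\big)H' .$$
So $r$ is the same for both gains, and a stable factorization $z^{-r}G=KH$ yields one for $(G',H')$. Exchange the gains for the converse, and apply Theorem 2.

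(b) Here $r=1$, and $KH=z^{-1}G$ reduces to $KW^{1/2}C=z^{-1}C_q$. This is solvable exactly when $\ker C\subset\ker C_q$.

(c) Output injection does not change the numerator $\mathfrak n$, whose degree is $n_x-r$. The gain exists by observability, and it gives $H=H_rz^{-r}$. Then $K=G/H_r$, so $\kappa\|H\|_\infty=\|G\|_\infty$, and Theorem 2(a) applies. ∎

**Remark 4.** Part (b) concerns the general model of [1]. If the argument of the nonlinearity is not measured, Case II of Theorem 5 applies for every $\gamma>0$ and every stabilizing gain. Part (c) shows the value of knowing where the nonlinearity enters. With that gain, tightening the small-gain test by a factor $\sqrt2$ excludes spurious optima on exact batches.

## 6 Numerical Example

All numbers in this section come from closed-form expressions.

First take the scalar plant $x_{t+1}=Ax_t+u_t+\phi(x_t)$ with $y=x$, $W=1$ and $L=-A$. Then $G=H=z^{-1}$, so $\gamma_s=1$ and $\gamma_c=1/\sqrt2$. At $\gamma=1/2$, every stationary point has at most twice the optimal error norm, and no subexponential reward-only search guarantees a smaller factor.

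A spurious optimum can be written down by hand. In (10), before cutting off, take $\chi^1_t(\xi)=\gamma\xi$ for all $t$, and
$$\chi^0_0=1,\qquad\chi^0_1(\xi)=\gamma(2-\xi),\qquad\chi^0_t(\xi)=\gamma\xi\quad(t\ge2).$$
With $c=0$ and $S=\sum_{t=1}^{T-2}\gamma^{2t}$, we get
$$\Phi(s)=(1-s)^2\big(1+S(1+2s)^2\big),\qquad\dot\Phi(0)=2(S-1).$$
For $\gamma=0.8$ and $T=4$, we have $S=1.0496$. The endpoint $s=0$ is then a strict local minimum on $[0,1]$ with loss $2.0496$. The true model $s=1$ has loss zero, and every observer on the segment is a contraction.

Next take the van der Pol oscillator considered in [1]. Its Euler discretization with step $0.01$ has
$$A=\begin{bmatrix}1&0.01\\-0.01&1.01\end{bmatrix},\quad B=E=\begin{bmatrix}0\\0.01\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad C_q=I,\quad\phi(q)=-q_1^2q_2 .$$
Theorem 6(c) gives $L=[-2.01,\ -102]^\top$. With $W=1$,
$$H=10^{-4}z^{-2},\qquad G=\begin{bmatrix}10^{-4}z^{-2}\\0.01z^{-1}+0.0101z^{-2}\end{bmatrix},\qquad\|G\|_\infty=|G(1)|\approx0.0201 .$$
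The constant perturbation $\Delta=G(1)^\top/|G(1)|^2$ gives (3) an eigenvalue at one, so $\gamma_s=1/\|G\|_\infty$. Therefore
$$35.1<\gamma_c<\gamma_s\approx49.75 .$$
On the box $|q_1|\le2.5$, $|q_2|\le3$, the Lipschitz constant of $\phi$ is $16.25$, so $\gamma=20$ leaves room for it. For every $20$-class and every batch, each stationary point has an error norm within a factor $1.48$ of the global optimum.

## 7 Conclusions

In the worst case over convex classes of Lipschitz models, subexponential search on an observer's reward guarantees no better error ratio than an arbitrary stationary point. The common limit is $\rho(\gamma)$. It is finite below $\gamma_c$, no finite ratio is possible above $\gamma_c$, and this threshold is reached before safety is lost.

Three questions remain open here: the behavior at $\gamma=\gamma_c$, the exact computation of $\gamma_c$ for a general plant, and the size of the threshold for a prescribed basis such as polynomials.

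## References

[1] A. Chakrabarty and M. Benosman. Safe learning-based observers for unknown nonlinear systems using Bayesian optimization. arXiv:2005.05888, 2020.

[2] T. Söderström and P. Stoica. Some properties of the output error method. *Automatica*, 18, 1982.

[3] D. Eckhard and A. S. Bazanella. On the global convergence of identification of output error models. *IFAC World Congress*, 2011.

[4] M. Hardt, T. Ma, and B. Recht. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 19, 2018.

[5] L. Simpson and M. Diehl. Identification of a Kalman filter: consistency of local solutions. arXiv:2601.04198, 2026.

[6] H. D. I. Abarbanel, D. R. Creveling, R. Farsian, and M. Kostuk. Dynamical state and parameter estimation. *SIAM Journal on Applied Dynamical Systems*, 8, 2009.

[7] A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön, and L. A. Aguirre. On the smoothness of nonlinear system identification. *Automatica*, 121:109158, 2020.

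[8] M. M. Tobenkin, I. R. Manchester, and A. Megretski. Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling. arXiv:1701.06652, 2017.

[9] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik*, 72, 1995.

[10] S. Kindermann. Convergence of the gradient method for ill-posed problems. arXiv:1606.00274, 2016.

[11] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. arXiv:1107.1744, 2011.

[13] J. C. H. Lee and P. Valiant. Optimizing star-convex functions. *IEEE Symposium on Foundations of Computer Science*, 2016.

[14] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40, 2011.

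[15] R. B. Leech. Factorization of analytic functions and operator inequalities. *Integral Equations and Operator Theory*, 78, 2014.

[16] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 3. Springer, 1988.

[17] J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *Conference on Learning Theory*, 2017.

## Appendix: Implementation

**Algorithm 1: Observer tuning by shallow cuts**

**Require:** $\mathbb P,\alpha,\sigma,\bar f,\varepsilon,\eta,\delta$, and the constants (8). All estimates are sample means, with the sample sizes in the proof of Theorem 4.

Start from the smallest ellipsoid containing $\mathbb P$. Repeat steps 1–4 for $N_c$ rounds. In each round, use coordinates in which the current ellipsoid is the unit ball, with standard basis $\mathbf e_1,\dots,\mathbf e_d$.

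1. **Feasibility.** If one of the points $\pm4\nu\mathbf e_i$ lies outside $\mathbb P$, separate it from $\mathbb P$. This gives a unit vector $h$ with $\langle h,p\rangle\le1/(2d)$ on $\mathbb P$. In that case, go to step 4.

2. **Level.** Set $\ell=\bar f$ and repeat the following.
   - Estimate $f$ at $0$ and at all points $\pm\nu\mathbf e_i$, to accuracy $\varepsilon\ell/8$.
   - If some estimate is at least $\ell$, record that point $\bar p$ with its estimate, and go to step 3.
   - Otherwise, if $\ell\le\eta/2$, stop and return the center as $p_\infty$.
   - Otherwise, halve $\ell$.

3. **Direction.** For each $i$, draw points uniformly from $\bar p+[-\tau,\tau]^d$. Replace the $i$-th coordinate of each by $\bar p_i\pm\tau$ to obtain $p^\pm$, and average the measured values of $(f(p^+)-f(p^-))/(2\tau)$. Use enough samples that the resulting vector $\hat h$ is within $\alpha^2\varepsilon^2\ell/64$ of its mean. Set $h=\hat h/|\hat h|$, or $h=\mathbf e_1$ if $\hat h=0$.

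4. **Cut.** Replace the ball by the ellipsoid with center $-h/(2d+2)$, semi-axis $(2d+1)/(2d+2)$ along $h$, and semi-axes $\sqrt{(d^2-1/4)/(d^2-1)}$ orthogonal to $h$. It contains $\{p:|p|\le1,\ \langle h,p\rangle\le1/(2d)\}$.

**Return** as $p_\infty$ the recorded point with the smallest estimate, or any point of $\mathbb P$ if none was recorded. Run the observer (2) with $p_\infty$.
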